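# The Token Price of Exploration: Optimal Length Control for Count-based Online Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based bonuses help language models explore in online Reinforcement Learning from Human Feedback (RLHF), but they can also make responses longer. We determine how much of this effect is avoidable for bounded $d$-dimensional linear rewards with Bradley–Terry feedback. Let $V$ be the vocabulary size and $h(L)=\min\{d,L\log V\}$. Suppose an algorithm has regret at most $R$ and generates at most $E$ excess tokens whenever a one-token answer is optimal. We prove that its regret per round is at least of order
$$\min\Big\{1,\ \sqrt{dLh(L)/E}+dh(L)/R\Big\}$$
on some instance whose optimal response has length $L$. This holds for unregularized rewards, large $d$ and $L\log V\gtrsim\log d$. For prompts that are i.i.d. or fixed in advance, we give a count-based algorithm that attains this bound at all lengths simultaneously, up to logarithmic factors and additive terms of $d^2$ in regret and $d^3$ in tokens. It does not know the optimal lengths. The lower bound rests on a separate result: in the worst case, deciding whether a linear bandit has a good action costs as much as finding one. We also give regret and token guarantees for a simple square-root length penalty, including in tabular multi-turn problems with unknown dynamics. All guarantees are statistical rather than computational.

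## 1 Introduction

Online RLHF improves a Large Language Model (LLM) by repeatedly generating responses, collecting preferences and updating the policy. Its success depends on exploration. Count-based Online Preference Optimization (COPO; Bai et al., 2025) explores by rewarding responses with small pseudo-counts. It is motivated by an upper confidence bound (UCB) analysis whose stated $\tilde O(d\sqrt T)$ regret does not involve response length.

Length nevertheless appears in the experiments. In the last Zephyr iteration of Bai et al. (2025), responses become longer and the length-controlled win rate falls. The authors suggest that the exploration term favors long responses because they look novel, and they leave length control to future work. Since generation and annotation costs grow with length, this raises a question about every exploration method: *how many extra tokens does exploration require?* A fixed length cap does not answer it, because the length of the best response is unknown and varies between prompts.

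In this paper, we answer the question for the linear preference model. The key quantity is the cost of ruling out long responses. A learner that answers briefly must have evidence that nothing longer is much better, and it may have to buy that evidence with long generations. We compute this cost at every length and accuracy. The optimal tolerance for error grows linearly in the length up to roughly the feature dimension, and as its square root afterwards.

Our contributions are the following.

(i) We prove a lower bound on the trade-off between regret and excess tokens for all algorithms (Theorem 1). When the length limit is at least $d$, it shows that a length-free $\tilde O(d\sqrt T)$ guarantee forces nearly maximal average length, up to logarithms, on some instance with a one-token optimum. The main step is an $\Omega(d\log K/\Delta^2)$ lower bound for adaptively testing the optimal value of a $K$-action linear bandit to accuracy $\Delta$, for $\log d\lesssim\log K\lesssim d$ (Theorem 2).

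(ii) We propose *Length-Adaptive Count-based Exploration* (**LACE**). It matches the lower bound at all covered lengths at once, up to logarithms and the additive terms above (Theorem 3 and Corollary 2). Its guarantee extends to the KL-regularized objective.

(iii) We show that subtracting a multiple of $\sqrt{|y|}$ from an optimistic objective controls regret and total length together (Theorem 4). The same correction works with token-level counts in tabular environments where lengths are random and the dynamics are unknown (Theorem 5).

## 2 Preliminaries

**Preference model.** A response $y$ is a string of $|y|\ge1$ tokens from a vocabulary of size $V\ge2$. In round $t=1,\dots,T$, the learner receives a prompt $x_t$ with a finite nonempty response set $\mathcal Y_t$, such as all strings up to a context limit. It generates $y_t^1,y_t^2\in\mathcal Y_t$ and observes a label $o_t\in\{0,1\}$ with
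$$\mathbb P(o_t=1)=\sigma\big(r^\star(x_t,y_t^1)-r^\star(x_t,y_t^2)\big),\qquad \sigma(s)=1/(1+e^{-s}).$$
The prompts are fixed in advance and revealed one at a time. By conditioning, this covers i.i.d. prompts.

**Assumption 1 (Linear reward).** *We have $r^\star(x,y)=\langle\theta^\star,\phi(x,y)\rangle$, where $\phi(x,y)\in\mathbb R^d$ is known, $\|\phi(x,y)\|\le1$, and $\|\theta^\star\|\le B$ for a known $B\ge1$.*

We write $c,C$ for positive constants that may change between lines. In upper bounds they may depend on $B$, exponentially as in Bai et al. (2025). In lower bounds they are absolute.

**Regret and excess length.** We allow a known offset $\nu_t(y)$, fixed with the prompt, which will encode KL regularization. Our lower bounds use $\nu_t=0$. Define
$$u_t(y)=r^\star(x_t,y)+\nu_t(y),\qquad \mathrm{gap}_t(y)=\max_{y'\in\mathcal Y_t}u_t(y')-u_t(y).$$
Let $y_t^\star$ be a shortest maximizer of $u_t$, and let $L_t^\star=|y_t^\star|$. Both generated responses are charged:
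$$\mathrm{Regret}=\frac12\sum_{t=1}^T\sum_{i=1}^2\mathrm{gap}_t(y_t^i),\qquad \mathrm{Excess}=\frac12\sum_{t=1}^T\sum_{i=1}^2\big(|y_t^i|-L_t^\star\big)_+ .$$
Tokens saved on one prompt do not offset tokens wasted on another.

## 3 Length-Adaptive Count-based Exploration

### 3.1 Theoretical Motivation

For a regret budget $R>0$ and a token budget $E>0$, define the *tolerance*
$$\varepsilon(L)=\sqrt{\frac{dLh(L)}{E}}+\frac{dh(L)}{R},\qquad h(L)=\min\{d,L\log V\}.\tag{1}$$
Let $\mathcal I_L$ be the family of instances with one repeated prompt, no offset, and all strings of at most $L$ tokens as responses. Call an instance *short* if its unique optimal response has one token.

**Theorem 1.** *Let $d\ge C$, $L\ge2$ and $L\log V\ge C\log d$. Suppose a possibly randomized algorithm has $\mathbb E[\mathrm{Regret}]\le R$ and $\mathbb E[\mathrm{Excess}]\le E$ on every short instance in $\mathcal I_L$. Then on some instance in $\mathcal I_L$ whose optimal responses have length $L$,*
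$$\mathbb E[\mathrm{Regret}]\ge c\,T\min\{1,\varepsilon(L)\}.$$

The proof is in Appendix A.2. The theorem implies that no redesign of the bonus can remove length inflation while keeping a length-free guarantee.

**Corollary 1.** *Let $d\ge C$ and $A>0$.*

*(a) Let $H\ge2$, $H\log V\ge C\log d$ and $T\ge CA^2dh(H)$. An algorithm with expected regret at most $A\sqrt{dh(H)T}$ throughout $\mathcal I_H$ has $\mathbb E[\mathrm{Excess}]\ge cHT/A^2$ on some short instance.*

*(b) Fix $d,V,A$ and $a\in(0,1/2)$. Suppose that, for all $L$ and $T$, an algorithm has expected regret at most $AL^a\sqrt T$ whenever the optimal length is $L$. Then its worst-case expected excess on short instances is $\Omega(T^{1/(2a)})$, which is superlinear in $T$.*

These are worst-case statements, and the hard instance may depend on $T$.

Standard regret lower bounds show that a good response is hard to *find*. That is not enough here. A learner could first test whether any good long response exists, and search only if the answer is yes. Such tests can be cheap. On the unit ball of $\mathbb R^p$, measuring one random direction $O(p/\Delta^2)$ times distinguishes $\theta=0$ from $\|\theta\|=\Delta$, although finding a good action takes order $p^2/\Delta^2$ samples. The next theorem constructs action sets without this shortcut.

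**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $p\ge2$ and $K$ be integers with $C_0\log p\le\log K\le p/256$. There exist unit vectors $a_1,\dots,a_K\in\mathbb R^p$ and distributions $\mu_0,\mu_1$ on $\{g:\|g\|\le2\}$ such that*
$$\max_j\langle a_j,g\rangle\le\tfrac18\quad\mu_0\text{-a.s.},\qquad \max_j\langle a_j,g\rangle\ge\tfrac12\quad\mu_1\text{-a.s.}$$
*Moreover, let $\Delta>0$, and let a procedure make at most $c_0\,p\log K/\Delta^2$ measurements $\Delta\langle z_i,g\rangle+\zeta_i$, with adaptively chosen $\|z_i\|\le2$ and i.i.d. standard Gaussian or standard logistic noise $\zeta_i$. Then its transcripts under $g\sim\mu_0$ and $g\sim\mu_1$ are within total variation distance $1/10$.*

The proof is in Appendix A.1. The bound matches the leading-order cost of estimating all $K$ rewards by G-optimal design (Lattimore and Szepesvári, 2020, Chapters 21–22).

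### 3.2 LACE Algorithm

LACE keeps one dataset for each accuracy level. Coarse levels may examine long responses, while fine levels may examine only short ones. Set $\iota=\log(2TE)$ and $\rho_m=2^{1-m}B$ for $m\ge0$. For $m\ge1$, define a length cap and a count threshold by
$$H_m=\max\{L\ge1:\varepsilon(L)\le\rho_m\},\qquad N_m=C_1\iota\big(h(H_m)/\rho_m^2+d\big).$$
Here $H_m=0$ if the set is empty, and $C_1$ is a sufficiently large constant depending on $B$.

**Pseudo-counts.** A comparison of $y$ with $y'$ is stored in a dataset $\mathcal D_m$ as a triple $(z,q,o)$. Here $z=\phi(x_t,y)-\phi(x_t,y')$, $q=\nu_t(y')-\nu_t(y)$, and $o$ is the label. Define
$$\Sigma_m=I+\sum_{i\in\mathcal D_m}\sigma'(q_i)z_iz_i^\top,\qquad \hat N_m(y,y')=\|\phi(x_t,y)-\phi(x_t,y')\|_{\Sigma_m^{-1}}^{-2},$$
with $\hat N_m=\infty$ when the features coincide. If $\mathcal D_m$ holds only $n$ copies of one comparison with $q=0$, its pseudo-count is $n/4+\|z\|^{-2}$.

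**Reward estimates.** Let $\sigma_i$ agree with $\sigma$ on $[q_i-6\rho_m,q_i+6\rho_m]$ and continue along its tangent lines outside that interval. The estimate $\hat\theta_m$ solves
$$\theta+\sum_{i\in\mathcal D_m}\big(\sigma_i(\langle\theta,z_i\rangle)-o_i\big)z_i=0.\tag{2}$$
The left side is the gradient of a strongly convex function, so there is exactly one solution. We set $\hat\theta_0=0$.

> **Algorithm 1: LACE.** In round $t$, set $\mathcal A_0=\mathcal Y_t$. For $m=0,1,\dots$, do the following, breaking ties in a fixed order.
>
> 1. Put $\hat u(y)=\langle\hat\theta_m,\phi(x_t,y)\rangle+\nu_t(y)$ and $\mathcal S_m=\{y\in\mathcal A_m:\hat u(y)\ge\max_{\mathcal A_m}\hat u-2\rho_m\}$.
> 2. Put $\mathcal A_{m+1}=\{y\in\mathcal S_m:|y|\le H_{m+1}\}$.
> 3. *Exploit.* If $\mathcal A_{m+1}$ is empty, generate a shortest element of $\mathcal S_m$ twice and end the round.
> 4. *Explore.* If some pair in $\mathcal A_{m+1}$ has $\hat N_{m+1}<N_{m+1}$, generate it, add the comparison to $\mathcal D_{m+1}$ and end the round.

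**Theorem 3.** *Under Assumption 1, for any $1\le R\le T$ and $E\ge1$, LACE satisfies*
$$\mathbb E[\mathrm{Regret}]\le6\sum_{t=1}^T\min_{y\in\mathcal Y_t}\big\{\mathrm{gap}_t(y)+\varepsilon(|y|)\big\}+C\iota^3(R+d^2),$$
$$\mathbb E[\mathrm{Excess}]\le C\iota^3(E+d^3).$$

The proof is in Appendix A.3. The sum is at most $\sum_t\varepsilon(L_t^\star)$, and the maximum response length appears in neither bound. For example, take $T\ge d^3$, $R=\sqrt{dT}$ and $E=T$. LACE then uses $\tilde O(1)$ excess tokens per round. If every optimal length is at most an unknown $L^\star$, its regret is
$$\tilde O\Big(\sqrt{dT\,L^\star\min\{d,L^\star\}}\Big),$$
where $\tilde O$ also hides $\log V$.

Together, Theorems 1 and 3 show that the two parameters $(R,E)$ describe the whole trade-off. For an algorithm $\mathsf A$, consider instances without offsets. Let $R_{\mathsf A}(L)$ be its worst-case expected regret when all $L_t^\star\le L$, and let $E_{\mathsf A}$ be its worst-case expected excess.

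**Corollary 2.** *Let $d\ge C$, and let $L_0$ be the smallest length allowed in Theorem 1. For every algorithm $\mathsf A$ with $E_{\mathsf A}<\infty$, there is one choice of $(R,E)$ such that*
$$E_{\rm LACE}\le C\iota^3(E_{\mathsf A}+d^3),\qquad R_{\rm LACE}(L)\le C\iota^3\big(R_{\mathsf A}(L)+d^2\big)\quad\text{for all }L\ge L_0 .$$

**KL regularization.** Let $\beta>0$, and let $\pi_{\rm ref}(\cdot|x_t)$ be a positive distribution on $\mathcal Y_t$. Write $J_t(\pi)=\mathbb E_{y\sim\pi}r^\star(x_t,y)-\beta D_{\rm KL}(\pi\|\pi_{\rm ref}(\cdot|x_t))$, with maximizer $\pi_t^\star$. Run LACE with $\nu_t(y)=\beta\log\pi_{\rm ref}(y|x_t)+\beta G_{t,y}$, where the $G_{t,y}$ are independent standard Gumbel variables shifted to mean zero. Let $\pi_t^i$ be the law of $y_t^i$ given the previous rounds.

**Corollary 3.** *Under the conditions of Theorem 3,*
$$\frac12\,\mathbb E\sum_{t,i}\big[J_t(\pi_t^\star)-J_t(\pi_t^i)\big]\le6\sum_t\mathbb E_{y\sim\pi_t^\star}\varepsilon(|y|)+C\iota^3(R+d^2),$$
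$$\frac12\,\mathbb E\sum_{t,i}|y_t^i|\le\sum_t\mathbb E_{y\sim\pi_t^\star}|y|+C\iota^3(E+d^3).$$

We do not claim that Corollary 3 is tight for a fixed $\beta>0$.

### 3.3 Length Control via a Square-root Penalty

For long responses, a small change to the optimistic objective gives the same leading regret term. Suppose $\hat r_t$ is any reward estimate and $b_t$ is any bonus satisfying
$$\big|\hat r_t(y)-\hat r_t(y')-r^\star(x_t,y)+r^\star(x_t,y')\big|\le b_t(y,y')\quad\text{for all }y,y'.\tag{3}$$
Generate one greedy response and one optimistic response:
$$\hat v_t(y)=\hat r_t(y)+\nu_t(y)-\lambda\sqrt{|y|},\qquad y_t^1\in\arg\max_y\hat v_t(y),\qquad y_t^2\in\arg\max_y\big\{\hat v_t(y)+b_t(y,y_t^1)\big\}.$$

**Theorem 4.** *Let $D,E>0$ and $\lambda=2D/\sqrt E$. Whenever (3) holds for all $t$ and $\sum_tb_t(y_t^2,y_t^1)^2\le D^2$,*
$$\mathrm{Regret}\le2D\sum_t\sqrt{L_t^\star/E}+2D\sqrt T,\qquad \sum_t|y_t^i|\le\Big(\sqrt{\textstyle\sum_tL_t^\star}+\sqrt E\Big)^2\quad(i=1,2).$$
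*Under Assumption 1, the elliptical UCB bonus meets these conditions with probability at least $1-\delta$ and $D=Cd\log(2T/\delta)$.*

The first statement does not require linear rewards. Its token guarantee is weaker than that of Theorem 3, but it still gives total length $(1+o(1))\sum_tL_t^\star$ when $E=o(T)$.

**What if the length is not known before generation?** In multi-turn problems, the environment helps decide when an episode ends. Consider an unknown time-homogeneous Markov decision process with $S$ states, $V$ actions and a fixed initial state. An episode ends at a terminal state with a known reward in $[0,1]$, or earlier with reward $0$ if the agent aborts. Let $J_P(\pi)$ and $\ell_P(\pi)$ be the expected reward and length under transition kernel $P$. Assume that some optimal policy has finite expected length $L^\star$, which is unknown.

Let $n_t(s,a)$ be the visit counts before episode $t$, and let $\hat P_t$ be the empirical kernel. Put $\iota'=\log(2SVTE)$ and
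$$\mathcal P_t=\Big\{P:\ n_t(s,a)\,\big\|\sqrt{P(\cdot|s,a)}-\sqrt{\hat P_t(\cdot|s,a)}\big\|^2\le C_2S\iota'\ \text{ for all }s,a\Big\}.$$
Set $D=C_3S\sqrt V\iota'$ and $\lambda=2D/\sqrt E$, for sufficiently large absolute constants $C_2,C_3$. In episode $t$, maximize $J_P(\pi)-\lambda\sqrt{\ell_P(\pi)}$ over $P\in\mathcal P_t$ and over policies that abort after at most $\lfloor\lambda^{-2}\rfloor$ steps. Run the maximizing policy.

**Theorem 5.** *For every $E\ge1$, this rule has expected regret at most $4DT\sqrt{L^\star/E}+2D\sqrt T+1$ over $T$ episodes. Its expected total number of steps is at most $8TL^\star+2E+1$.*

The reason is that the square root of an expected length is Lipschitz in Hellinger distance, so the counts that control reward errors also control the penalty. We do not claim optimal dependence on $S$. The proofs of both theorems are in Appendix A.5.

## 4 Related Works

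**Online RLHF and response length.** Exploration guarantees for RLHF measure preference queries (Xiong et al., 2024; Xie et al., 2024; Kim et al., 2026) or calls to a sampler (Foster et al., 2025). Count-based and elliptical bonuses are applied to LLMs by Bai et al. (2025), Zhang et al. (2025) and Tuyls et al. (2025), and Wang et al. (2026) encourage length deliberately to promote exploration. Length bias in RLHF (Singhal et al., 2023) is commonly treated by linear penalties or normalization (Park et al., 2024; Meng et al., 2024). We are not aware of an earlier characterization of the tokens that exploration itself requires.

**Costs and adaptation in bandits.** Bandits with cost subsidy (Sinha et al., 2021) are the closest model. They balance reward against known costs for unstructured arms, and we borrow the rule of playing the cheapest plausible arm. The second term of (1) is a Pareto trade-off of the kind studied by Lattimore (2015) and Zhu and Nowak (2022). The independent levels of LACE come from Auer (2002), with generalized linear and dueling versions by Li et al. (2017) and Saha (2021). Our addition is the decreasing sequence of length caps. The greedy and optimistic pair in Section 3.3 follows the two-policy design of Xiong et al. (2024). Theorem 5 is related to horizon-free RL (Zhang et al., 2021) and to the linear cost perturbation used for stochastic shortest paths (Tarbouriech et al., 2021).

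**Testing versus learning.** Kong et al. (2020) show that the optimal value can be easier to estimate than the optimal policy under Gaussian contexts. For testing linear feasibility with bandit feedback at signal level $\Gamma$, Gangrade et al. (2024) prove bounds of $\Omega(d/\Gamma^2)$ and $\tilde O(d^2/\Gamma^2)$. Theorem 2 gives quadratic dependence on the dimension for a worst-case action set. Its proof uses the soft-covering idea of Wyner (1975) and Han and Verdú (1993). We make the covering uniform over all Gaussian posteriors, so one codebook works against every adaptive procedure, including procedures that know it.

## 5 Conclusion

In the linear preference model, some length inflation is a necessary cost of exploration. Equation (1) gives that cost, and counts with accuracy-dependent length caps attain it up to logarithms and additive terms in $d$. Three questions remain open: whether the additive $d^2$ and $d^3$ terms can be removed, what the exact trade-off is for a fixed $\beta>0$, and whether the required maximizations can be carried out efficiently over long responses.

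## Reproducibility Statement

This work is theoretical and reports no experiments. Appendix A contains all proofs and states the published results on which they rely.

## A Theoretical Proof

### A.1 Proof of Theorem 2

We use two known facts.

**Lemma 1** (Dudley, 1978; Vershynin, 2018, Section 8.3). *The sets $\{g\in\mathbb R^p:F(g)>0\}$, with $F$ a polynomial of degree at most two, have VC dimension at most $(p+1)(p+2)/2$. Consequently, if $\hat\gamma$ is the empirical measure of $K$ independent samples from $\gamma$, then $\mathbb E\sup_Q|\hat\gamma(Q)-\gamma(Q)|\le Cp/\sqrt K$, where $Q$ ranges over these sets.*

**Lemma 2** (Andrews and Mallows, 1974; Stefanski, 1991). *A standard logistic variable has the law of $2\psi Z$, where $Z$ is standard Gaussian and $\psi$ is independent with the Kolmogorov distribution*
$$\mathbb P(\psi\le x)=\frac{\sqrt{2\pi}}{x}\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8x^2)}.$$

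In both noise models we can therefore write $\zeta_i=s_iZ_i$, where the $s_i>0$ are i.i.d. and $\mathbb Es_i^{-2}\le C$. Revealing $s_i$ with the $i$-th measurement can only increase total variation distance. Note also that the hypothesis on $K$ forces $p$ and $K$ to be large when $C_0$ is large.

**Step 1: the action set.** Let $\gamma=\mathcal N(0,I/p)$, and draw $g_1,\dots,g_K$ independently from $\gamma$. The chi-square Chernoff bound gives $\gamma(\|g\|\notin[1/2,2])\le2e^{-p/4}$. By a union bound, Lemma 1 and Markov's inequality, we can fix a realization whose empirical measure $\mu_1$ satisfies
$$\tfrac12\le\|g_j\|\le2\ \text{ for all }j,\qquad \eta:=\sup_Q|\mu_1(Q)-\gamma(Q)|\le Cp/\sqrt K.\tag{4}$$
Set $a_j=g_j/\|g_j\|$. Then $\langle a_j,g_j\rangle\ge1/2$, as required of $\mu_1$.

For these fixed unit vectors,
$$\gamma\Big(\max_j\langle a_j,g\rangle>\tfrac18\Big)\le Ke^{-p/128}\le e^{-p/256}.$$
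Let $\mu_0$ be $\gamma$ conditioned on $\|g\|\le2$ and $\max_j\langle a_j,g\rangle\le1/8$. Its total variation distance from $\gamma$ is at most $0.01$.

**Step 2: the likelihood ratio.** Fix a procedure. By padding with $z_i=0$, assume it makes exactly $n\le c_0p\log K/\Delta^2$ measurements, with outcomes $W_i$. Its transcript $\tau$ consists of its random seed and the triples $(z_i,s_i,W_i)$. Let $\mathbb P_g$ be the law of $\tau$ for fixed $g$, and let $\mathbb P_\gamma$ be its mixture over $g\sim\gamma$.

The factors describing the seed, the choice of $z_i$ and the law of $s_i$ do not depend on $g$. Hence, for every $g$,
$$\frac{d\mathbb P_g}{d\mathbb P_\gamma}(\tau)=f_\tau(g):=\frac{\exp\big(-\sum_i(W_i-\Delta\langle z_i,g\rangle)^2/(2s_i^2)\big)}{\int\exp\big(-\sum_i(W_i-\Delta\langle z_i,g'\rangle)^2/(2s_i^2)\big)\,\gamma(dg')}.$$
For every transcript, $\log f_\tau$ is a polynomial of degree at most two. Thus (4) applies to all superlevel sets of $f_\tau$. Put $M=K^{1/4}$ and integrate over the levels in $(0,M)$:
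$$\int f_\tau\,d\mu_1\ge\int\min\{f_\tau,M\}\,d\gamma-M\eta\ge\int f_\tau\mathbf 1\{f_\tau\le M\}\,d\gamma-0.01.\tag{5}$$
The last step uses $M\eta\le Cp/K^{1/4}$ and $K\ge p^{C_0}$.

**Step 3: the ratio is rarely large.** Draw $g\sim\gamma$ and then $\tau\sim\mathbb P_g$. Before measurement $i$, the posterior of $g$ is Gaussian with covariance $\Gamma_i\preceq I/p$. The chain rule for mutual information gives
$$\mathbb E\log f_\tau(g)=\sum_{i=1}^n\frac12\,\mathbb E\log\Big(1+\frac{\Delta^2z_i^\top\Gamma_iz_i}{s_i^2}\Big)\le\frac{Cn\Delta^2}{p}\le Cc_0\log K .$$
Since $\mathbb E[1/f_\tau(g)]=1$, the negative part of $\log f_\tau(g)$ has expectation at most $1$. Markov's inequality for the positive part now gives
$$\mathbb P\big(f_\tau(g)>M\big)\le\frac{4(Cc_0\log K+1)}{\log K}\le0.01,\tag{6}$$
provided $c_0$ is small and $C_0$ is large.

**Step 4: conclusion.** For any event $\mathcal E$ of transcripts, (5) and (6) yield
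$$\mathbb P_{\mu_1}(\mathcal E)=\mathbb E_{\tau\sim\mathbb P_\gamma}\Big[\mathbf 1_{\mathcal E}\int f_\tau\,d\mu_1\Big]\ge\mathbb P\big(\tau\in\mathcal E,\ f_\tau(g)\le M\big)-0.01\ge\mathbb P_\gamma(\mathcal E)-0.02 .$$
So $\mathbb P_{\mu_1}$ is within $0.02$ of $\mathbb P_\gamma$, which is within $0.01$ of $\mathbb P_{\mu_0}$. ∎

### A.2 Proof of Theorem 1

**The instances.** Apply Theorem 2 with $p=d-1$ and $K=\min\{V^L,\lfloor e^{p/256}\rfloor\}$. Its hypothesis holds, and $p\log K\ge c\,dh(L)$. For a small constant $c_1\le1/3$, set
$$\Delta=c_1\min\{1,\varepsilon(L)\},\qquad n=\Big\lfloor\frac{c_0\,p\log K}{2\Delta^2}\Big\rfloor\ge\frac{c_2\,dh(L)}{\Delta^2},$$
where $c_2>0$ does not depend on $c_1$.

Give one single-token response $y_0$ the feature $(0,1)\in\mathbb R^p\times\mathbb R$. Give $K$ strings of length $L$, called *codewords*, the features $(a_j,0)$. Give all other strings the feature $0$. Let $\theta^\star=\Delta(g,1/4)$, which has norm at most $3\Delta\le1$.

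The reward of $y_0$ is $\Delta/4$. Under $\mu_0$, every codeword has reward at most $\Delta/8$, so the instance is short. Under $\mu_1$, some codeword has reward at least $\Delta/2$, so all optimal responses have length $L$.

**Few codewords are tried under $\mu_0$.** Let $N$ count the rounds in which a codeword is generated. Under $\mu_0$, each such round adds at least $\Delta/16$ to the regret and at least $L/4$ to the excess. Therefore
$$\mathbb E_{\mu_0}N\le\min\{16R/\Delta,\ 4E/L\}.$$
By (1), either $\Delta\le2c_1\sqrt{dLh(L)/E}$ or $\Delta\le2c_1dh(L)/R$. In both cases $\mathbb E_{\mu_0}N\le32c_1dh(L)/\Delta^2$. This is at most $n/10$ when $c_1$ is small.

**A test built from the algorithm.** A comparison with feature difference $(z,e)$ can be simulated from one logistic measurement $W=\Delta\langle z,g\rangle+\zeta$ by returning the label $\mathbf 1\{W+\Delta e/4>0\}$. A round without codewords has $z=0$ and needs no measurement.

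Simulate the algorithm in this way, and answer "$\mu_1$" if it requests an $(n+1)$-st measurement. If it finishes without doing so, choose one of its $2T$ responses uniformly at random. If that response is the codeword $a_j$, measure $z=a_j$ another $n$ times, and answer "$\mu_1$" if the sample mean exceeds $\Delta/4$. In all other cases, answer "$\mu_0$".

This test makes at most $2n$ measurements. By Chebyshev's inequality, its sample mean deviates by $\Delta/8$ or more with probability at most $64\pi^2/(3n\Delta^2)$. This is at most $0.1$ because $d$ is large.

Under $\mu_0$, the test errs with probability at most $\mathbb P(N>n)+0.1\le0.2$. Under $\mu_1$, a response with gap at most $\Delta/8$ is a codeword with reward at least $3\Delta/8$. Applying Markov's inequality to the full run of the algorithm, the test errs with probability at most
$$\frac{8\,\mathbb E_{\mu_1}[\mathrm{Regret}]}{T\Delta}+0.1 .$$
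By Theorem 2, the two error probabilities sum to at least $0.9$. Hence $\mathbb E_{\mu_1}[\mathrm{Regret}]\ge0.075\,T\Delta$, and some instance in the support of $\mu_1$ has at least this regret. ∎

### A.3 Proof of Theorem 3

We first record some deterministic facts.

- Since $\varepsilon(1)\ge(\log2)/T$, at most $C\iota$ levels have $H_m\ge1$, so every round ends.
- Since $\varepsilon(H_1)\le B$ whenever $H_1\ge1$, we have $H_1\le CE$.
- Every generated response lies in $\mathcal S_0$. Thus every stored triple has $|q_i|\le4B$, and $\kappa:=\sigma'(4B)\le\sigma'(q_i)\le1/4$.

**Lemma 3.** *With probability at least $1-1/(TE)$, whenever LACE forms a set $\mathcal S_m$,*
$$\big|\langle\hat\theta_m-\theta^\star,\ \phi(x_t,y)-\phi(x_t,y')\rangle\big|\le\rho_m\quad\text{for all }y,y'\in\mathcal A_m.\tag{7}$$

We will use two immediate consequences of (7):
$$y\in\mathcal S_m\ \Rightarrow\ u_t(y)\ge\max_{\mathcal A_m}u_t-3\rho_m,\qquad y\in\mathcal A_m\setminus\mathcal S_m\ \Rightarrow\ \mathrm{gap}_t(y)>\rho_m.\tag{8}$$

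*Proof of Lemma 3.* Draw independent uniform variables $U_{t,m}$ in advance. If round $t$ is stored at level $m$, generate its label using $U_{t,m}$.

Whether a round is stored at level $m$, and which pair is stored, depends only on the data at lower levels and on $\Sigma_m$. The matrix $\Sigma_m$ does not use level-$m$ labels. By induction on $t$, conditioning on $\{U_{s,j}:j<m\}$ therefore fixes all the pairs $(z_i,q_i)$ at level $m$ and leaves their labels independent.

Fix $t$ and $m$. Write $\Sigma=\Sigma_m$ and $\xi=\sum_{i\in\mathcal D_m}(o_i-\sigma(\langle\theta^\star,z_i\rangle))z_i$ at the start of round $t$. For any vector $v$ fixed by the conditioning, $\sum_i(v^\top\Sigma^{-1}z_i)^2\le\|v\|_{\Sigma^{-1}}^2/\kappa$. Hoeffding's inequality gives
$$\mathbb P\Big(|v^\top\Sigma^{-1}\xi|>\|v\|_{\Sigma^{-1}}\sqrt{s/\kappa}\Big)\le2e^{-2s}.$$
Apply this to the at most $4V^{2H_m}$ feature differences between responses of length at most $H_m$. Apply it also to $v=\Sigma^{1/2}w$, for $w$ in a $1/2$-net of the unit sphere of size at most $5^d$. After a union bound over $t$ and $m$, with probability at least $1-1/(TE)$,
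$$\|\xi\|_{\Sigma^{-1}}\le C\sqrt{d+\iota},\qquad |z^\top\Sigma^{-1}\xi|\le C\|z\|_{\Sigma^{-1}}\sqrt{h(H_m)+\iota}\tag{9}$$
for all those differences $z$. When $h(H_m)=d$, the second bound follows from the first by Cauchy–Schwarz.

Assume (9). We prove (7) by induction on $m$, for all rounds at once. For $m=0$, it follows from $\hat\theta_0=0$ and $\rho_0=2B$.

For $m\ge1$, each stored pair belonged to $\mathcal S_{m-1}$ in its round. By (8), $|\langle\theta^\star,z_i\rangle-q_i|\le3\rho_{m-1}=6\rho_m$. Hence $\sigma_i(\langle\theta^\star,z_i\rangle)=\sigma(\langle\theta^\star,z_i\rangle)$. Since $|(\log\sigma')'|\le1$, every slope of $\sigma_i$ is within a factor $e^{6\rho_m}$ of $\sigma'(q_i)$. The mean value theorem, applied to each term of (2), gives a symmetric matrix $G$ with
$$G(\hat\theta_m-\theta^\star)=\xi-\theta^\star,\qquad e^{-6\rho_m}\Sigma\preceq G\preceq e^{6\rho_m}\Sigma .$$
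Consequently $\|\Sigma^{1/2}G^{-1}\Sigma^{1/2}-I\|\le e^{6\rho_m}-1\le C\rho_m$. Using $\|\theta^\star\|_{\Sigma^{-1}}\le B$ and (9),
$$|\langle z,\hat\theta_m-\theta^\star\rangle|\le|z^\top\Sigma^{-1}\xi|+\|z\|_{\Sigma^{-1}}\Big(B+C\rho_m\big(\|\xi\|_{\Sigma^{-1}}+B\big)\Big)\le C\|z\|_{\Sigma^{-1}}\sqrt{\iota\big(h(H_m)+\rho_m^2d\big)}.$$
LACE forms $\mathcal S_m$ only if every pair in $\mathcal A_m$ has $\|z\|_{\Sigma^{-1}}^2\le1/N_m$. For large $C_1$, the last expression is then at most $\rho_m$. ∎

**Lemma 4.** *The final size of $\mathcal D_m$ is always at most $C\iota^2\big(dh(H_m)/\rho_m^2+d^2\big)$.*

*Proof.* Each insertion multiplies $\det\Sigma_m$ by $1+\sigma'(q)\|z\|_{\Sigma_m^{-1}}^2\ge1+\kappa/N_m$. Also $\Sigma_m\preceq(1+T)I$. Since $\kappa/N_m\le1$, we obtain $|\mathcal D_m|\le2N_md\log(1+T)/\kappa$. ∎

We now work on the event of Lemma 3.

**Regret.** Fix a round and any $y\in\mathcal Y_t$. Let $\mathcal S_k$ be the last survivor set formed in that round, and let $j\le k$ be the largest index with $y\in\mathcal A_j$. Both generated responses lie in $\mathcal S_k\subseteq\mathcal S_j$. By (8), their gaps are at most $\mathrm{gap}_t(y)+3\rho_j$. One of three cases holds.

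1. If $y\notin\mathcal S_j$, then $\rho_j<\mathrm{gap}_t(y)$ by (8).
2. If $y\in\mathcal S_j\setminus\mathcal A_{j+1}$, then $|y|>H_{j+1}$, so $\rho_j=2\rho_{j+1}<2\varepsilon(|y|)$.
3. If $y\in\mathcal A_{j+1}$, then $j=k$ and $\mathcal A_{k+1}$ is nonempty, so the round is stored in $\mathcal D_{k+1}$.

Summing over rounds gives
$$\mathrm{Regret}\le\sum_t\min_y\big\{4\,\mathrm{gap}_t(y)+6\,\varepsilon(|y|)\big\}+6\sum_{m\ge1}\rho_m|\mathcal D_m| .$$
For a nonempty level, the inequality $\varepsilon(H_m)\le\rho_m$ implies
$$dh(H_m)/\rho_m\le R,\qquad dH_mh(H_m)/\rho_m^2\le E.\tag{10}$$
Lemma 4 therefore bounds the last sum by $C\iota^3(R+d^2)$.

**Excess.** Consider an exploitation round, and define $j$ as above for $y=y_t^\star$. By (8), $y_t^\star\in\mathcal S_j$. If $j=k$, the generated response is a shortest element of a set containing $y_t^\star$. If $j<k$, it lies in $\mathcal A_{j+1}$ and has length at most $H_{j+1}<L_t^\star$. In both cases the round has no excess. Hence
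$$\mathrm{Excess}\le\sum_{m\ge1}H_m|\mathcal D_m|\le C\iota^2\sum_{m:H_m\ge1}\big(E+d^2H_m\big).$$
If $H_m\le2d$, then $d^2H_m\le2d^3$. Otherwise $h(H_m)=d$, and (10) gives $d^2H_m\le B^2E$. So the excess is at most $C\iota^3(E+d^3)$.

**The failure event.** Inequality (7) always holds at level $0$. Thus every round has regret at most $6B$, and a round that exploits at level $0$ has no excess. Every other round has excess at most $H_1\le CE$. An event of probability at most $1/(TE)$ therefore adds at most $C$ to each expectation. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Let $E$ be any positive upper bound on the expected excess over short instances, and take $R=2BT$.

For (a), Theorem 1 gives $A\sqrt{dh(H)T}\ge cT\min\{1,\sqrt{dHh(H)/E}\}$. The condition on $T$ excludes the first branch of the minimum, so $E\ge c^2HT/A^2$.

For (b), take $L=\lfloor(c\sqrt T/(2A))^{1/a}\rfloor$, which Theorem 1 allows for large $T$. The assumed regret is at most $cT/2$, so $\varepsilon(L)\le1/2$. Hence $E\ge4dLh(L)\ge L$. ∎

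**Corollary 2.** Take $E=\max\{1,E_{\mathsf A}\}$ and $R=\min\{T,\max\{1,R_{\mathsf A}(L_0)\}\}$. The excess bound follows from Theorem 3. Regret never exceeds $2BT$, so the regret bound is immediate if $R_{\mathsf A}(L_0)>T$.

Otherwise, for every $L\ge L_0$, Theorem 1 gives $R_{\mathsf A}(L)\ge cT\min\{1,\varepsilon(L)\}$, and monotonicity gives $R\le1+R_{\mathsf A}(L)$. The claim now follows from
$$R_{\rm LACE}(L)\le\min\big\{2BT,\ 6T\varepsilon(L)+C\iota^3(R+d^2)\big\}.\qquad∎$$

**Corollary 3.** By the Gumbel-max identities, $y_t^\star$ has law $\pi_t^\star$ and $\mathbb E\max_yu_t(y)=J_t(\pi_t^\star)$. If $Y$ has law $\pi$ and is coupled arbitrarily with the round-$t$ Gumbel variables, then
$$\mathbb E[G_{t,Y}+\log\pi(Y)]\le\mathbb E\max_y\{G_{t,y}+\log\pi(y)\}=0 .$$
This says that $\mathbb Eu_t(Y)\le J_t(\pi)$. Conditionally on the previous rounds, we obtain $J_t(\pi_t^\star)-J_t(\pi_t^i)\le\mathbb E\,\mathrm{gap}_t(y_t^i)$. Now apply Theorem 3 conditionally on all Gumbel variables, choose $y=y_t^\star$ in the minimum, and take expectations. ∎

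### A.5 Proofs of Theorems 4 and 5

**Theorem 4.** Drop the index $t$. Write $v(y)=u(y)-\lambda\sqrt{|y|}$ and $b=b(y^2,y^1)$. By (3) and the choice of $y^2$,
$$v(y^\star)-v(y^1)\le\hat v(y^2)-\hat v(y^1)+b,\qquad v(y^1)-v(y^2)\le\hat v(y^1)-\hat v(y^2)+b .$$
The first right-hand side is at most $b$, and the two right-hand sides sum to $2b$. Thus, for $i=1,2$,
$$\mathrm{gap}(y^i)+\lambda\sqrt{|y^i|}\le\lambda\sqrt{L^\star}+2b .$$
For the regret bound, drop the length term and sum using Cauchy–Schwarz. For the token bound, drop the gap and apply the triangle inequality in $\mathbb R^T$.

In the linear case, let $\Sigma_t=4I+\sum_{s<t}z_sz_s^\top$, and let $\xi_t$ be the noise sum over all previous rounds, defined as in Lemma 3. Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011) give
$$\|\xi_t\|_{\Sigma_t^{-1}}^2\le d\log(1+T)+2\log(1/\delta)\ \text{ for all }t\le T,\qquad \sum_t\|z_t\|_{\Sigma_t^{-1}}^2\le2d\log(1+T).$$
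The first inequality holds with probability at least $1-\delta$, and the second always holds.

Define $\hat\theta_t$ by (2) on all previous rounds, with $4\theta$ in place of $\theta$ and with $\sigma$ continued linearly outside $[-2B,2B]$. As in Lemma 3, $G(\hat\theta_t-\theta^\star)=\xi_t-4\theta^\star$ for some $G\succeq\sigma'(2B)\Sigma_t$. Therefore $\|\hat\theta_t-\theta^\star\|_{\Sigma_t}\le\alpha:=C\sqrt{d\log(2T/\delta)}$. The bonus $b_t(y,y')=\alpha\|\phi(x_t,y)-\phi(x_t,y')\|_{\Sigma_t^{-1}}$ then satisfies both conditions. ∎

For Theorem 5, write $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the following chain rule.

**Lemma 5** (Jayram, 2009; Foster et al., 2024). *If $P$ and $Q$ are laws of a finite sequence with conditional kernels $P_k$ and $Q_k$, then $\mathsf H^2(P,Q)\le C\,\mathbb E_P\sum_k\mathsf H^2(P_k,Q_k)$ for an absolute constant $C$.*

**Theorem 5.** Let $H=\lfloor\lambda^{-2}\rfloor\le E$. The empirical law of $n$ samples on $S$ points satisfies $\mathbb P(D_{\rm KL}(\hat P\|P)>x)\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Chapter 11). Apply this to the first $n$ transitions from each pair $(s,a)$, for all $n\le TH$. Since $\mathsf H^2\le D_{\rm KL}$, the true kernel $P^\star$ lies in every $\mathcal P_t$ with probability at least $1-1/(TE)$. The complementary event adds at most $1$ to each expectation.

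Fix an episode with $P^\star\in\mathcal P_t$. Let $P$ and $Q$ be the trajectory laws of the chosen policy $\pi_t$ under the true and the chosen kernel, and put $b_t=\mathsf H(P,Q)$. Their expected rewards differ by at most $b_t$. The triangle inequality in $\ell_2$ also gives
$$\lambda\Big|\sqrt{\mathbb E_P|\tau|}-\sqrt{\mathbb E_Q|\tau|}\Big|\le\lambda\sqrt H\,b_t\le b_t .$$
Aborting the optimal policy after $H$ steps does not increase its length, and it loses at most $\mathbb P(|\tau|>\lambda^{-2})\le\lambda\sqrt{L^\star}$ in reward. Optimism against this truncated policy yields
$$J^\star-J_{P^\star}(\pi_t)+\lambda\sqrt{\ell_{P^\star}(\pi_t)}\le2\lambda\sqrt{L^\star}+2b_t,\tag{11}$$
where $J^\star$ is the optimal expected reward.

It remains to bound $b_t$. At step $k$, the two kernels have squared Hellinger distance at most $x_k=4C_2S\iota'/\max\{1,n_t(s_k,a_k)\}$. Let $X_t=\sum_kx_k$ along the trajectory. Define $\tilde Q$ to use the chosen kernel at step $k$ if $x_1+\dots+x_k\le1$, and the true kernel otherwise. Lemma 5 gives $\mathsf H^2(P,\tilde Q)\le C\,\mathbb E_P\min\{1,X_t\}$.

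The laws $Q$ and $\tilde Q$ assign the same probability to each trajectory with $X_t\le1$. Hence
$$\mathsf H^2(Q,\tilde Q)\le2\tilde Q(X_t>1)\le4P(X_t>1)+4\mathsf H^2(P,\tilde Q).$$
It follows that $b_t^2\le C\,\mathbb E_P\min\{1,X_t\}$. On every realized run,
$$\sum_t\min\{1,X_t\}\le CS\iota'\sum_{s,a}\sum_t\min\Big\{1,\frac{n_{t+1}(s,a)-n_t(s,a)}{1+n_t(s,a)}\Big\}\le CS^2V\iota'\log(1+TH),$$
because $\min\{1,x\}\le2\log(1+x)$ makes the inner sum telescope. For large $C_3$, we conclude that $\mathbb E\sum_tb_t^2\mathbf 1\{P^\star\in\mathcal P_t\}\le D^2$.

Dropping the length term in (11) and applying Cauchy–Schwarz gives the regret bound. Dropping the nonnegative reward gap gives $\ell_{P^\star}(\pi_t)\le8L^\star+8b_t^2/\lambda^2$. Since $8D^2/\lambda^2=2E$, summing proves the bound on steps. ∎
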